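# Complexity of ITL model checking on complete graphs: short proofs for some fragments of HS

Claude

*Autonomous unpublished manuscript*

*Abstract*—Molinari, Montanari, and Peron classified model checking for two fragments of the interval temporal logic HS, over finite Kripke structures and under the homogeneity assumption. The problem is PSPACE-complete for $\mathsf{A\overline{A}\,\overline{B}\,\overline{E}}$, with hardness already for $\mathsf{A\overline{B}}$, and it is coNP-complete for the universal fragment of $\mathsf{A\overline{A}BE}$. We give short, self-contained proofs of both results. The lower bounds use a complete graph in which each proposition letter fails at exactly one state. There, extending a track just means choosing a subset of its label, and quantified Boolean formulas can be translated directly. The same argument gives the known PSPACE-hardness of $\mathsf{\overline{B}}$ alone and of $\mathsf{\overline{E}}$ alone.

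*Keywords*—Interval Temporal Logic; Model Checking; Complexity

## I. INTRODUCTION

Model checking asks whether the computations of a finite system satisfy a temporal formula. In Halpern and Shoham's logic HS [4], formulas are evaluated on intervals. When the system is a Kripke structure, the intervals are its finite paths, called tracks. Under the homogeneity assumption, a letter holds on a track if it holds at all of its states.

In [8], Molinari, Montanari, and Peron proved that model checking is PSPACE-hard for $\mathsf{A\overline{B}}$. With an upper bound from [9], this gives PSPACE-completeness of $\mathsf{A\overline{A}\,\overline{B}\,\overline{E}}$. Their reduction encodes truth assignments as paths of a layered graph, and uses auxiliary letters to recognize the layers. Its correctness is proved by an induction that changes the Kripke structure at each step, supported by a lemma that transfers formulas between isomorphic reachable substructures. They also proved coNP-completeness of the universal fragment $\forall\mathsf{A\overline{A}BE}$, by an algorithm that guesses and concatenates *descriptor elements*, which record the endpoints and the set of internal states of a track.

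In [10], Molinari, Montanari, Peron, and Sala strengthened the PSPACE lower bound to the one-modality fragments $\mathsf{\overline{B}}$ and $\mathsf{\overline{E}}$. A proof of about three pages is given in [7, Appendix B.3].¹ In [2], Bozzelli et al. extended the PSPACE upper bound to the fragments $\mathsf{A\overline{A}B\overline{B}}$ and $\mathsf{A\overline{A}E\overline{E}}$.

In this paper, we show that the lower bounds need no graph construction. On a suitably labelled complete graph, $\langle\overline{B}\rangle$ and $\langle\overline{E}\rangle$ both mean "for some subset of the current label". The layers and the transfer lemma disappear, and one induction on a fixed structure proves the reduction correct. The same structure gives coNP-hardness at once. For the coNP upper bound, we replace descriptor elements by pairs of endpoints.

Some ingredients are borrowed. Simulating quantifiers by guarded modalities goes back to Ladner [5]. The encoding of partial assignments as subsets in Section V is that of the *$k$-switchings* used by Grilletti and Ciardelli [3] for inquisitive logic; they trace the underlying models to earlier work on team semantics. A similar device appears in group announcement logic [1]. Lemma 1 is a standard cycle removal, and it has a counterpart for descriptor elements in [9]. Our contribution is the use of the complete graph, which makes the subset encoding available in HS, together with the endpoint argument.

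Section II fixes the definitions and Section III states the results. Section IV proves the coNP bounds and Section V the PSPACE bounds.

¹ As we recall it, that proof retains a layered graph and a transfer lemma. We have not rechecked its text, and nothing below depends on it.

## II. PRELIMINARIES

### A. The interval temporal logic HS

We use the formulas generated by

$$\psi ::= p \mid \neg\psi \mid \psi\wedge\psi \mid \langle X\rangle\psi, \qquad X\in\{A,B,E,\overline{A},\overline{B},\overline{E}\},$$

where $p$ is a proposition letter. The other Boolean connectives are abbreviations, and $[X]\psi$ stands for $\neg\langle X\rangle\neg\psi$. A fragment is named by listing its modalities, and $\mathsf{Prop}$ is the fragment with none. The universal fragment $\forall\mathsf{A\overline{A}BE}$ is generated by

$$\psi ::= \beta \mid \psi\wedge\psi \mid [A]\psi \mid [\overline{A}]\psi \mid [B]\psi \mid [E]\psi, \qquad \beta\in\mathsf{Prop}.$$

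### B. Kripke structures and tracks

*Definition 1:* A *finite Kripke structure* $\mathcal K=(\mathcal{AP},W,\delta,\mu,w_0)$ consists of finite sets $\mathcal{AP}$ of letters and $W$ of states, a left-total relation $\delta\subseteq W\times W$, a labelling $\mu:W\to2^{\mathcal{AP}}$, and an initial state $w_0$.

*Definition 2:* A *track* is a sequence $\rho=v_0\cdots v_m$, with $m\ge1$, whose consecutive states are related by $\delta$. Its *endpoints* are $\mathrm{fst}(\rho)=v_0$ and $\mathrm{lst}(\rho)=v_m$, and its *label* is $\sigma(\rho)=\bigcap_i\mu(v_i)$. It is *initial* if $v_0=w_0$.

If $\mathrm{lst}(\rho)=\mathrm{fst}(\pi)$, then $\rho\star\pi$ is the track that follows $\rho$ and then $\pi$, with the shared state written once. We call it a *right extension* of $\rho$ and a *left extension* of $\pi$. Its label is $\sigma(\rho)\cap\sigma(\pi)$.

*Definition 3:* We write $\rho\models p$ if $p\in\sigma(\rho)$. Boolean connectives have their usual meaning. The modalities are interpreted as follows, where $\pi$ and $\pi'$ range over tracks.

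| Formula | Holds on $\rho$ iff |
|---|---|
| $\langle A\rangle\varphi$ | $\pi\models\varphi$ for some $\pi$ with $\mathrm{fst}(\pi)=\mathrm{lst}(\rho)$ |
| $\langle \overline{A}\rangle\varphi$ | $\pi\models\varphi$ for some $\pi$ with $\mathrm{lst}(\pi)=\mathrm{fst}(\rho)$ |
| $\langle B\rangle\varphi$ | $\pi\models\varphi$ for some decomposition $\rho=\pi\star\pi'$ |
| $\langle E\rangle\varphi$ | $\pi\models\varphi$ for some decomposition $\rho=\pi'\star\pi$ |
| $\langle \overline{B}\rangle\varphi$ | $\rho\star\pi\models\varphi$ for some $\pi$ with $\mathrm{fst}(\pi)=\mathrm{lst}(\rho)$ |
| $\langle \overline{E}\rangle\varphi$ | $\pi\star\rho\models\varphi$ for some $\pi$ with $\mathrm{lst}(\pi)=\mathrm{fst}(\rho)$ |

We write $\mathcal K\models\psi$ if all initial tracks satisfy $\psi$. The *model checking problem* is to decide this, given $\mathcal K$ explicitly and $\psi$ in the ordinary (non-succinct) syntax.

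This is the strict semantics of [8]. The non-strict one is treated at the end of Section V.

## III. THE GENERAL PICTURE

We prove the following statement, in which hardness is under LOGSPACE reductions.

*Main Theorem:* Over finite Kripke structures, under the homogeneity assumption, model checking is

1. coNP-complete for $\mathsf{Prop}$ and for $\forall\mathsf{A\overline{A}BE}$;
2. PSPACE-complete for every fragment whose modalities are among $A,\overline{A},\overline{B},\overline{E}$ and include $\overline{B}$ or $\overline{E}$, in particular for $\mathsf{A\overline{B}}$ and $\mathsf{A\overline{A}\,\overline{B}\,\overline{E}}$.

The lower bounds hold even when $\delta=W\times W$.

Part 1 follows from Theorems 1 and 2, and part 2 from Theorems 3 and 4. The other bounds of [8] follow by inclusion of fragments: $\mathsf{A\overline{A}}$ is coNP-hard and in PSPACE, and $\mathsf{A\overline{A}B\overline{B}\,\overline{E}}$ is PSPACE-hard.

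We use only two outside facts [6]. Under LOGSPACE reductions, propositional validity is coNP-complete, and the truth of closed prenex quantified Boolean formulas (QBF) is PSPACE-complete.

## IV. THE FRAGMENTS $\forall\mathsf{A\overline{A}BE}$ AND $\mathsf{Prop}$

Write $\rho\equiv\rho'$ if the two tracks have the same first state, the same last state, and the same label. Call a track *short* if it has at most $N=|W|(|\mathcal{AP}|+1)$ transitions.

*Lemma 1:* Every track is $\equiv$-equivalent to a short one.

*Proof:* Let $v_0\cdots v_m$ be a shortest track in its class. The labels $\sigma(v_0\cdots v_i)$, for $1\le i\le m$, form a decreasing chain, so they take at most $|\mathcal{AP}|+1$ values. If $m>N$, there are thus $1\le i<j\le m$ with $v_i=v_j$ and $\sigma(v_0\cdots v_i)=\sigma(v_0\cdots v_j)$. Deleting $v_{i+1}\cdots v_j$ leaves a shorter equivalent track, a contradiction. ∎

*Theorem 1:* Model checking for $\forall\mathsf{A\overline{A}BE}$ is in coNP.

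*Proof:* Let $F(\varphi)$ be the set of pairs $(\mathrm{fst}(\rho),\mathrm{lst}(\rho))$ with $\rho\not\models\varphi$. Then $\mathcal K\not\models\psi$ iff $F(\psi)$ contains a pair starting with $w_0$. Let $T$ be the transitive closure of $\delta$, which is the set of endpoint pairs of all tracks. Writing ";" for left-to-right composition of relations, Definition 3 gives

$$
\begin{aligned}
F(\varphi\wedge\varphi')&=F(\varphi)\cup F(\varphi'),\\
F([B]\varphi)&=F(\varphi)\,;T,\\
F([E]\varphi)&=T\,;F(\varphi),\\
F([A]\varphi)&=\{(u,v)\in T \mid (v,z)\in F(\varphi)\text{ for some }z\},\\
F([\overline{A}]\varphi)&=\{(u,v)\in T \mid (z,u)\in F(\varphi)\text{ for some }z\}.
\end{aligned}
$$

Given a track $\pi$, compute a relation $F_\pi(\psi)$ by the same five rules, starting from the maximal propositional subformulas $\beta$ of $\psi$. For these, put $F_\pi(\beta)=\{(\mathrm{fst}(\pi),\mathrm{lst}(\pi))\}$ if $\pi\not\models\beta$, and $F_\pi(\beta)=\emptyset$ otherwise.

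By Lemma 1, $F(\beta)$ is the union of the $F_\pi(\beta)$ over all short $\pi$. All five rules commute with unions, so the same is true of $F(\psi)$. To certify that $\mathcal K\not\models\psi$, it therefore suffices to guess one short track $\pi$, compute $F_\pi(\psi)$ in polynomial time, and find in it a pair starting with $w_0$. ∎

We now define the structure used for all lower bounds. For a finite set $P$ of letters and a new symbol $w_0$, let $\mathcal K_P=(P,W,\delta,\mu,w_0)$, where

$$W=P\cup\{w_0\},\qquad \delta=W\times W,\qquad \mu(w)=P\setminus\{w\}.$$

Thus the label of a track is the set of letters that it does not visit.

*Lemma 2:* In $\mathcal K_P$, the labels of the right extensions of a track $\rho$ are exactly the subsets of $\sigma(\rho)$, and so are the labels of its left extensions. The labels of the initial tracks are exactly the subsets of $P$.

*Proof:* Extending a track cannot enlarge its label. To obtain the label $S\subseteq\sigma(\rho)$, append (or prepend) $w_0$ and the elements of $\sigma(\rho)\setminus S$. For the last claim, apply this to the track $w_0w_0$, whose label is $P$. ∎

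*Theorem 2:* Model checking for $\mathsf{Prop}$ is coNP-hard.

*Proof:* Let $P$ be the set of letters of $\beta\in\mathsf{Prop}$. By Lemma 2, $\mathcal K_P\models\beta$ iff $\beta$ is valid. The structure $\mathcal K_P$ can be written down in logarithmic space. ∎

## V. PSPACE-COMPLETENESS OF THE FRAGMENT $\mathsf{A\overline{A}\,\overline{B}\,\overline{E}}$

Let $\Phi=Q_1x_1\cdots Q_nx_n\,\phi$ be a QBF instance, with $n\ge 1$. We work in $\mathcal K_P$ for $P=\{x_1,y_1,\dots,x_n,y_n\}$. A label containing both $x_j$ and $y_j$ leaves the variable $x_j$ unassigned. Keeping only $x_j$ makes it true, and keeping only $y_j$ makes it false. For $0\le i\le n$, the formula

$$\gamma_i=\bigwedge_{j\le i}(x_j\leftrightarrow\neg y_j)\ \wedge\ \bigwedge_{j>i}(x_j\wedge y_j)$$

says that the first $i$ variables are assigned and the others are unassigned. Put $\xi_n=\phi$ and, for $0\le i<n$,

$$
\xi_i=\begin{cases}
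\langle\overline{B}\rangle(\gamma_{i+1}\wedge\xi_{i+1}) & \text{if } Q_{i+1}=\exists,\\[2pt]
[\overline{B}](\gamma_{i+1}\to\xi_{i+1}) & \text{if } Q_{i+1}=\forall.
\end{cases}
$$

*Theorem 3:* Model checking is PSPACE-hard for $\mathsf{\overline{B}}$, hence for $\mathsf{A\overline{B}}$, and also for $\mathsf{\overline{E}}$.

*Proof:* We show that $\Phi$ is true iff $\mathcal K_P\models\gamma_0\to\xi_0$. This formula has $O(n^2+|\phi|)$ symbols. Both it and $\mathcal K_P$ can be printed using a constant number of counters, so the reduction runs in logarithmic space.

For $a\in\{0,1\}^i$, let $S_a$ be $P$ with one letter removed for each $j\le i$: the letter $y_j$ if $a_j=1$, and $x_j$ if $a_j=0$. Let $\Phi_a$ be $\Phi$ with its first $i$ quantifiers dropped and $a$ substituted for $x_1,\dots,x_i$. We prove, by downward induction on $i$, that for all $a\in\{0,1\}^i$ and all tracks $\rho$ with label $S_a$,

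$$\rho\models\xi_i\iff\Phi_a\text{ is true.}\tag{1}$$

For $i=n$ this holds because $x_j\in S_a$ iff $a_j=1$.

Let $i<n$. A subset of $S_a$ satisfies $\gamma_{i+1}$ iff it omits exactly one of $x_{i+1},y_{i+1}$ and no other element of $S_a$, that is, iff it is $S_{a0}$ or $S_{a1}$. By Lemma 2, these two sets are exactly the labels of the right extensions of $\rho$ that satisfy $\gamma_{i+1}$. By the inductive hypothesis, $\rho\models\xi_i$ therefore means "$\Phi_{a0}$ or $\Phi_{a1}$" if $Q_{i+1}=\exists$, and "$\Phi_{a0}$ and $\Phi_{a1}$" if $Q_{i+1}=\forall$. In either case this is $\Phi_a$, which proves (1).

The initial tracks satisfying $\gamma_0$ are those with label $P$, and $w_0w_0$ is one of them. So (1) for $i=0$ gives the required equivalence. For $\mathsf{\overline{E}}$, replace $\overline{B}$ by $\overline{E}$ and right extensions by left extensions. ∎

It remains to prove the matching upper bound.

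*Theorem 4:* Model checking for $\mathsf{A\overline{A}\,\overline{B}\,\overline{E}}$ is in PSPACE.

*Proof:* The relation $\equiv$ is a congruence for $\star$. By induction on formulas, equivalent tracks then satisfy the same $\mathsf{A\overline{A}\,\overline{B}\,\overline{E}}$ formulas. Indeed, letters depend only on the label, and Boolean connectives are immediate. Formulas $\langle A\rangle\varphi$ and $\langle\overline{A}\rangle\varphi$ depend only on the endpoints. For $\langle\overline{B}\rangle$ and $\langle\overline{E}\rangle$, extending two equivalent tracks by the same $\pi$ gives equivalent tracks.

By Lemma 1 and the congruence property, we may thus restrict $\pi$ to short tracks in the four relevant clauses of Definition 3. We may likewise restrict the initial tracks to short ones. Evaluate $\psi$ recursively on each short initial track, enumerating the short tracks $\pi$ at each modality. The recursion has depth at most $|\psi|$, and each call stores a short track and a current track with at most $(|\psi|+1)N$ transitions. This takes polynomial space. ∎

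*Remark (non-strict semantics):* Suppose that single states also count as tracks. In the clauses for $B,E,\overline{B},\overline{E}$, the piece added or removed must still contain a transition. Single states are short, and Lemma 1 still replaces any other track by a short one containing a transition. The only change needed in the proofs is to use the reflexive closure of $T$ in the rules for $[A]$ and $[\overline{A}]$ in Theorem 1. Hence the Main Theorem also holds for this semantics.

## VI. CONCLUSIONS

We have reproved the complexity bounds of [8], and the hardness of $\mathsf{\overline{B}}$ and $\mathsf{\overline{E}}$ from [10], using two elementary lemmas. One shortens a track while keeping its endpoints and label. The other identifies extensions with subsets on a complete graph. The price of dropping the layered graph is that the formula in the QBF reduction is quadratic in the number of variables.

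The lower bounds also show that, under homogeneity, these problems are hard even when the transition relation imposes no constraint. It is enough that extending a track can remove letters from its label and can never restore them.
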